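# Recognizing Read-Twice Functions and Minimizing Circuits Are $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of shortening an explicitly given Boolean formula or circuit. Hellerstein and Karpinski placed the recognition of read-once functions in the class $D^P$ [HK]. We show that recognizing *read-twice* functions is $\Sigma_2^p$-complete, even when the given formula has just one occurrence too many. The same reduction shows that the set of minimal formulas, the example with which Meyer and Stockmeyer introduced the polynomial hierarchy [MS], is $\Pi_2^p$-complete.

Buchfuhrer and Umans proved formula minimization $\Sigma_2^p$-complete under Turing reductions [BU]. Their work left open many-one completeness, hardness of approximation, and the case of circuits. We prove that *circuit minimization is $\Sigma_2^p$-complete*, both over AND, OR, NOT and over the full binary basis. We also prove that approximating formula size within any constant factor below $3/2$ is $\Sigma_2^p$-hard. All our reductions are deterministic and many-one. They are based on a read-once probe, which forces a formula or circuit with little room to spare to compute a chosen function at one of its nodes.

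## 1. Introduction

A *formula* is a binary tree with AND and OR at its internal nodes and literals at its leaves. Its *size* is its number of leaves. Negations elsewhere can be moved to the leaves without changing the size. A function is *read-$k$* if it has a formula in which no variable occurs more than $k$ times. A *circuit* is an acyclic network of two-input gates, and its size is its number of gates. Over the basis $U_2$ the gates are AND and OR, with free negations. Over $B_2$ they are arbitrary binary operations. A formula or circuit is *minimal* if no smaller one computes the same function. The *minimization problem* asks, given a formula or circuit and a number $s$, whether there is an equivalent one of size at most $s$.

When can a given formula be shortened? In the extreme case, where every variable is to be read once, the question is low in the polynomial hierarchy. Hellerstein and Karpinski placed it in $D^P$ [HK], and the algorithm of Angluin, Hellerstein and Karpinski finds the read-once formula with an NP oracle [AHK]. Elbassioni, Makino and Rauf proved the monotone read-twice problem NP-hard [EMR].

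The general question goes back to Meyer and Stockmeyer [MS]. Umans proved that DNF minimization is $\Sigma_2^p$-complete [U1]. Hemaspaandra and Wechsung proved that recognizing minimal formulas is coNP-hard [HW]. Buchfuhrer and Umans proved that formula minimization is $\Sigma_2^p$-complete under Turing reductions [BU]. To our knowledge, circuit minimization was not known to be $\Sigma_2^p$-hard under any kind of reduction.

We show that the full difficulty appears as soon as two occurrences are allowed. In Section 4 we prove that recognizing read-twice functions is $\Sigma_2^p$-complete and that recognizing minimal formulas is $\Pi_2^p$-complete. In Section 5 we adapt the method to unrestricted circuits. Section 6 gives the result on approximation.

Section 4 uses the characterization of read-once functions [KLNSW] that underlies [HK], and a method of Hunt and Stearns for splitting the occurrences of a variable [HS]. Hardness of extending a partial function to a read-once function was exploited earlier by Pitt and Valiant [PV] and by Ilango [I]. Section 5 uses gate elimination in the manner of Schnorr [Sc] and Paul [P]. A related analysis of optimal circuits under the addition of variables appears in [CDJ]. From Ilango, Loff and Oliveira [ILO] we take the idea of fixing the cost of a multi-output circuit by making every gate an output, and then charging for a set cover. The main new step is the probe, which passes from partial functions, and from many outputs, to a single total function at an exactly known cost.

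## 2. Covering Problems for Explicitly Given Formulas

Let $\psi(\alpha,\beta)$ be a CNF formula, with $\alpha=(\alpha_1,\dots,\alpha_n)$. Call a value of $\alpha$ a *solution* if $\psi(\alpha,\beta)=0$ for all $\beta$. Deciding whether a solution exists is $\Sigma_2^p$-complete [St].

A *cover* of a list of terms is a sublist whose disjunction is equivalent to that of the whole list. Let $\tau$ denote the least size of a cover. Terms are assumed distinct, nonempty and satisfiable. We need the following form of a known result (cf. [U2], [L]).

**Lemma 1:** Given a list of terms and a cover of size $k+1$, it is $\Sigma_2^p$-hard to decide whether $\tau\le k$.

**Proof:** Remove repeated and tautological clauses from $\psi$. Take new variables $u_i^0,u_i^1,c_i$, and write $c$ for $c_1\wedge\dots\wedge c_n$. Form the clauses
$$u_i^b\to c_i,\qquad (c\wedge u_i^b)\to(\alpha_i=b),\qquad c\to D$$
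for all $i$, all $b\in\{0,1\}$, and all clauses $D$ of $\psi$. Let their number be $W-1$. For each $u=u_i^b$ add a *path* of $W$ clauses $r_1,\ r_1\to r_2,\ \dots,\ r_{W-1}\to u$, using private variables $r_j$. Put $k=nW+W-1$.

If $\alpha$ is a solution, the first $W-1$ clauses and the paths to the $u_i^{\alpha_i}$ form an unsatisfiable set of size $k$.

Conversely, take an unsatisfiable set of at most $k$ clauses. It contains at most $n$ complete paths. Its path clauses can be satisfied with $u$ true exactly when the path to $u$ is complete. If some $i$ had no complete path, setting $c_i=0$ and all other $c_j=1$ would satisfy the set. So every $i$ has exactly one complete path. These paths select a value of $\alpha$, and it must be a solution.

Negate the clauses to obtain terms, and append the $k+1$ terms
$$v_1,\quad \bar v_1v_2,\quad\dots,\quad \bar v_1\cdots\bar v_{k-1}v_k,\quad \bar v_1\cdots\bar v_k$$
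on new variables. They partition the assignments, so they form a cover. A cover of size at most $k$ omits one of them, so its original terms alone have disjunction 1. Hence $\tau\le k$ iff a solution exists. □

The following result is used only in Section 6.

**Lemma 2 [U2]:** Fix a positive integer $c$. Given DNF formulas $\varphi_1,\dots,\varphi_m$ and $1\le k\le m$, it is $\Sigma_2^p$-hard to distinguish the case that some $k$ of them have disjunction identically 1 from the case that no set of at most $ck$ of them does.

We may assume here that the disjunction of all the $\varphi_i$ is 1, by appending $ck+1$ terms as above.

## 3. Preliminaries

A literal is *essential* for $f$ if, at some assignment, changing it from false to true changes $f$ from 0 to 1. Every formula for $f$ contains every essential literal.

Fixing variables in a formula and simplifying only deletes leaves. A constant has size 0. The value 0 *controls* an AND gate, and the value 1 controls an OR gate. When a leaf receives the value that controls its parent, all leaves below that parent are deleted.

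We identify an assignment with its set of true variables. A *minterm* of a monotone function is a minimal set of variables whose setting to 1 forces the value 1. A *maxterm* is a minimal set whose setting to 0 forces the value 0. Every variable on which the function depends lies in a maxterm. The *maxterm graph* joins two variables if they lie in a common maxterm.

**Lemma 3 [KLNSW] (cf. [HK]):** For a monotone read-once function, each minterm meets each maxterm in exactly one variable, and the maxterm graph has no induced path on four vertices.

The *probe* of length $\ell$ on a function $g$ uses new variables $z_1,\dots,z_\ell$. It is defined by $P_0=g$ and
$$P_i(z,g)=\begin{cases}P_{i-1}(z,g)\vee z_i & i\text{ odd},\\ P_{i-1}(z,g)\wedge z_i & i\text{ even}.\end{cases}$$
The *passive* value of $z_i$ is 0 for odd $i$ and 1 for even $i$. The other value is *active*. With all variables passive, the probe equals $g$. With $z_\ell$ active, it is constant. Making a *pair* $z_{2j-1},z_{2j}$ passive leaves a probe of length $\ell-2$.

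**Lemma 4:** Let $F$ be a formula in which each of $z_1,\dots,z_\ell$ occurs exactly once. Let $Y$ be a set of assignments to the other variables, on which $g$ takes both values. Suppose $F(z,y)=P_\ell(z,g(y))$ for all $z$ and all $y\in Y$. If a subformula $T$ contains two probe variables, then $T$, with all probe variables passive, agrees with $g$ on $Y$.

**Proof:** Suppose all probe variables in $T$ have odd index, and let $z_i,z_j$ be two of them, with $i<j$. Fix $y\in Y$ with $g(y)=0$, and make all probe variables except $z_i,z_{i+1},z_j$ passive. Then $F=(z_i\wedge z_{i+1})\vee z_j$. Fixing $z_i,z_j$ yields three different functions of $z_{i+1}$. This is impossible, since $z_i,z_j$ act only through the value of $T$, which does not involve $z_{i+1}$. The even case is dual.

So $T$ contains probe variables $z',z''$ of opposite parity. With the others passive, $F$ has the form $(g\vee z')\wedge z''$ or $(g\wedge z')\vee z''$ on $Y$. For each $y\in Y$ this is a nonconstant function of $z',z''$. It is also a nondecreasing function of the value of $T$ alone, so it equals that value. Now make $z',z''$ passive. □

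## 4. Recognizing Read-Twice Functions

The reduction has three steps. We encode $\psi$ as a read-once extension problem, describe the domain of that problem by a formula with no spare leaves, and attach a probe.

First add the clause $\beta_j\vee\bar\beta_j$ to $\psi$ for every $j$. Then insert two new $\alpha$-variables, renamed $\alpha_1$ and $\alpha_2$, positively into every clause. Neither change affects the existence of a solution.

Let $X$ consist of $n$ blocks of six variables, one block for each $\alpha_i$. Within a block, number the variables 1 through 6, and put
$$A_1=\{1,2,3\},\quad A_2=\{3,4,5\},\quad A_3=\{5,6\},\qquad R^0=\{2,6\},\quad R^1=\{1,6\}.$$
Let
$$h^0=\big((x_3\wedge(x_1\vee x_4))\vee x_6\big)\wedge(x_2\vee x_5),$$
and obtain $h^1$ by exchanging $x_1$ and $x_2$. Both functions have $A_1,A_2,A_3$ among their minterms, and $h^0(R^1)=h^1(R^0)=0$.

For $\alpha\in\{0,1\}^n$, let $H^\alpha$ be the conjunction over $i$ of $h^{\alpha_i}$ on block $i$. Let $R^\alpha\subseteq X$ be the set whose part in block $i$ is $R^{\alpha_i}$.

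Call $x\subseteq X$ *good* if its part in each block is contained in one of $A_1,A_2,A_3$. Call it *bad* if $x\subseteq R^\alpha$ for some $\alpha$ that is not a solution. On good sets, every $H^\alpha$ is 1 exactly at the maximal ones. Write $H=H^{0\cdots0}$.

**Lemma 5:** If $\alpha$ is a solution, then $H^\alpha$ agrees with $H$ on good sets and vanishes on bad sets. Conversely, if any monotone read-once function $h$ has these two properties, then a solution exists.

**Proof:** A bad set lies in some $R^{\alpha'}$ with $\alpha'\neq\alpha$. A block with $\alpha_i'\ne\alpha_i$ makes $H^\alpha$ vanish on it.

For the converse, every maximal good set is a minterm of $h$. By Lemma 3, a maxterm meets each of them exactly once. Two variables in different blocks lie in a common maximal good set. Hence every maxterm lies within one block, and meets each of $A_1,A_2,A_3$ there exactly once.

Suppose a block contains a maxterm disjoint from $R^0$ and a maxterm disjoint from $R^1$. These must be $\{1,5\}$ and $\{2,5\}$. A maxterm containing 3 must be $\{3,6\}$. A maxterm containing 4 must be $\{j,4,6\}$ with $j\in\{1,2\}$. Thus $5,j,6,3$ is a path in the maxterm graph. It is induced, because each of $\{5,6\}$, $\{j,3\}$, $\{3,5\}$ lies in a minterm. This contradicts Lemma 3.

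We can therefore choose each $\alpha_i$ so that $R^{\alpha_i}$ meets all maxterms in block $i$. Then $h(R^\alpha)=1$. So $R^\alpha$ is not bad, and $\alpha$ is a solution. □

**Lemma 6:** One can construct in polynomial time a formula $C(x,y)$, with a distinguished $y$-variable $y_*$, that has the following properties.

*Property 1:* Each $x$-variable occurs once, negated. Each $y$-variable occurs once with each sign. All these literals are essential for $C$.

*Property 2:* A set $x$ is good iff $C(x,y)=1$ for some $y$ with $y_*=1$. It is bad iff $C(x,y)=1$ for some $y$ with $y_*=0$.

**Proof:** Let $[S]_i$ be the conjunction of the negations of the variables of block $i$ outside $S$. With a new variable $\mu$, put
$$\Theta=\Big(\mu\wedge\bigwedge_i([A_1]_i\vee[A_2]_i\vee[A_3]_i)\Big)\vee\Big(\bar\mu\wedge\psi\wedge\bigwedge_i\big((\bar\alpha_i\wedge[R^0]_i)\vee(\alpha_i\wedge[R^1]_i)\big)\Big).$$
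Replace each leaf $e$ by its own variable $y_e$, obtaining a monotone read-once formula $\Theta^*(y)$. For a literal $\lambda$, let $N_\lambda$ be the conjunction of $\bar y_e$ over the leaves $e$ labelled $\lambda$. Define
$$C=\Theta^*\wedge\bigwedge_{v\in X}(\bar v\vee N_{\bar v})\wedge\bigwedge_{v\notin X}(N_v\vee N_{\bar v}),$$
where the last conjunction ranges over $\mu$ and the variables of $\alpha,\beta$. Every $N_\lambda$ used here is nonempty. Let $y_*$ be the variable of the leaf $\mu$.

The formula $C$ says that the leaves selected by $y$ satisfy $\Theta^*$, include no two complementary literals, and include no $X$-literal that is false at $x$. Property 2 follows, and the occurrence counts are immediate.

Call a minterm of $\Theta^*$ *consistent* if it selects no two complementary literals. Every leaf lies in a consistent minterm. This is clear in the first branch of $\Theta$. In the second branch, selecting a leaf commits at most one variable of $\alpha,\beta$. One of $\alpha_1,\alpha_2$ remains free, and can be selected in all remaining clauses.

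To see that the literals are essential, let $y$ be a consistent minterm, chosen as follows. In each case $C=1$ before the stated change and $C=0$ after it.

- For $y_e$, choose a minterm containing $e$, take $x=\emptyset$, and turn $y_e$ off.
- For $\bar v$ with $v\in X$, choose one containing a leaf $\bar v$, take $x=\emptyset$, and turn $v$ on.
- For $\bar y_e$ with $e$ labelled $\bar v$, $v\in X$, choose one from the first branch that uses a set $A_j$ containing $v$. Take $x=\{v\}$ and turn $y_e$ on.
- For any other $\bar y_e$, choose one containing a leaf complementary to $e$, take $x=\emptyset$, and turn $y_e$ on. □

Put $\ell=6n+3$, take a new variable $a$, and define
$$F_0=C\wedge P_\ell(z,\,H\wedge y_*),\qquad F_1=F_0\vee(a\wedge\bar z_1\wedge\dots\wedge\bar z_\ell).$$
In $F_1$ the variable $a$ occurs once, and $y_*$ occurs three times. Every other variable occurs once with each sign. Let $Y$ be the set of $(x,y)$ with $C=1$. The function $H\wedge y_*$ takes both values on $Y$.

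**Lemma 7:** The following are equivalent: (i) $\psi$ has a solution; (ii) $F_1$ defines a read-twice function; (iii) $F_1$ is not minimal.

**Proof:** If $\alpha$ is a solution, then $H^\alpha$ agrees with $H\wedge y_*$ on $Y$, by Lemma 5 and Property 2. Substituting $H^\alpha$ removes the extra occurrence of $y_*$. This proves (ii) and (iii).

For the converse, we first check that every literal occurring in $F_1$ is essential.

- For the literals of $C$, set $a=0$ and $z_\ell=1$.
- For $a$ and the $\bar z_i$, set $y=0$, so that $C=0$.
- For $z_i$, set $a=0$, make the other probe variables passive, and take a point of $Y$ where $H\wedge y_*$ has the passive value of $z_i$.
- For $v\in X$, set $a=0$ and make $z$ passive. Take a point of $Y$ with $y_*=1$ and $x$ a maximal good set containing $v$. Removing $v$ keeps $C=1$ and makes $H=0$.

Thus $F_1$ has exactly one more leaf than it has essential literals. Under either (ii) or (iii), there is an equivalent formula in which every variable other than $a$ occurs exactly once with each sign. Set $a=0$ in it.

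We can now remove any remaining leaf $\bar z_i$. Fix the other variables, and let $M(p,q)$ be the value of the formula when the leaves $z_i,\bar z_i$ receive the values $p,q$. Since $F_0$ is nondecreasing in $z_i$, we have $M(0,1)\le M(1,0)$. If the two leaves meet at an OR gate, then
$$M(1,1)=M(1,0)\vee M(0,1)=M(1,0),$$
and $\bar z_i$ can be replaced by 1. If they meet at an AND gate, then $M(0,0)=M(0,1)$, and it can be replaced by 0. We obtain a formula $F\equiv F_0$ in which no literal is repeated and each $z_i$ occurs exactly once.

For $i<\ell$, let $T_i$ be the subformula rooted at the parent of $z_i$. Give $z_i$ the value that controls this parent, set $z_\ell=1$, and fix the other probe variables arbitrarily. The result is a formula for $C$ that uses no leaf of $T_i$. By Property 1, the leaves of $T_i$ can only be probe variables and unnegated variables of $X$.

If no $T_i$ contained two probe variables, these $6n+2$ subformulas would be disjoint, and each would contain an unnegated variable of $X$. There are only $6n$ such leaves. So some $T_i$ contains two probe variables. By Lemma 4, it yields a monotone read-once function of $x$ that agrees with $H\wedge y_*$ on $Y$. Property 2 and Lemma 5 now give a solution. □

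A read-twice formula, or a smaller formula, can be guessed and then compared with the input on all assignments. We have proved the following.

**Theorem 1:** Deciding whether a given formula defines a read-twice function is $\Sigma_2^p$-complete, even if one variable occurs three times and all others at most twice. Formula minimization is $\Sigma_2^p$-complete, and the set of minimal formulas is $\Pi_2^p$-complete. All three statements hold under polynomial time many-one reductions.

In particular, unless $\Sigma_2^p=P^{NP}$, no polynomial time algorithm with an NP oracle can find a read-twice formula from an equivalent explicit formula. Its output could be checked with one more oracle call.

## 5. Minimizing Explicitly Given Circuits

A circuit may reuse intermediate values, so we can no longer count leaves. We show instead that a probe of length six costs at least seven gates, and costs at least eight unless the circuit contains the probed function.

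All lower bounds in this section are over $B_2$. Gates that feed no other gate are allowed, and are counted. A node *carries* $g$ on a set $Y$ if it equals $g$ throughout $Y$, or equals $\bar g$ throughout $Y$. A circuit carries $g$ on $Y$ if one of its nodes does. When $Y$ is omitted, it is the set of all assignments.

A gate is redundant if it has a constant input, has the same node as both inputs, or ignores an input. Such a gate computes a constant, another node, or the complement of another node. It can be deleted by adjusting the gates that it feeds, and any nonconstant function it carried is still carried. We delete redundant gates at the start and after every substitution. Fixing a variable of fan-out $d$ then deletes at least $d$ gates.

### 5.1. Removing a probe

**Lemma 8:** Let $f=P_6(z,g)\vee f'$, where $f'$ is nonconstant, and let $Y=\{f'=0\}$. Let $\mathcal H$ be a set of functions. Assume that $f'$, $g$ and the members of $\mathcal H$ do not involve $z$, and that $g$ and the members of $\mathcal H$ are nonconstant on $Y$.

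Suppose a circuit carries $f$, and carries each member of $\mathcal H$ on $\{f=0\}$. Then there is a circuit without $z$ that carries $f'$, carries each member of $\mathcal H$ on $Y$, and either

(a) has at least eight fewer gates, or

(b) has at least seven fewer gates and also carries $g$ on $Y$.

**Proof:** Call the node carrying $f$ the output. Any assignment to $z$ that makes the probe identically 0 turns $f$ into $f'$ and leaves the members of $\mathcal H$ carried on $Y$.

Making some probe variables passive leaves $f$ dependent on all the others, so each of those still feeds a gate. If a probe variable has fan-out at least two, make it passive, and then make its partner passive. This deletes at least three gates and leaves a probe of length four. If the same happens again, three more gates are deleted and a probe of length two remains. Setting its first and then its second variable to 0 deletes two more, giving (a).

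We may therefore assume that the probe has length $\ell\in\{4,6\}$ and that all its variables have fan-out one. It suffices to delete $\ell+2$ gates, or to delete $\ell+1$ gates and carry $g$ on $Y$.

Let $\gamma_i$ be the gate fed by $z_i$. These gates are distinct. To see this, take $i<j$ and consider three settings:

1. $z_j$ active;
2. $z_j$ passive and $z_i$ active;
3. both passive.

On $Y$, with the other probe variables passive, the first two give constants and the third gives $g$. The constants differ if $i,j$ have opposite parity. Otherwise, making $z_{i+1}$ active distinguishes the first two settings. So fixing $z_i,z_j$ gives at least three subfunctions, whereas a common gate would allow only two.

For each $i<\ell$ there is a value $c_i$ that $\gamma_i$ can be made to take, by a choice of $z_i$, whatever its other input is. For a gate of AND type, this is the value forced by one setting of $z_i$. For a gate of XOR type, either value will do. Consider the substitution
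$$z_\ell:=0,\qquad \gamma_i:=c_i\quad(i<\ell).\tag{1}$$
For every assignment to the non-probe variables, we can realize (1) by choosing the $z_i$ in the topological order of their gates. Since $z_\ell=0$ makes the probe 0, the resulting circuit carries $f'$ and carries $\mathcal H$ on $Y$.

Let $Z$ be the smallest set of gates that contains $\gamma_1,\dots,\gamma_{\ell-1}$ and contains every gate with both inputs in $Z\cup\{z_\ell\}$. Let $N$ be the set of gates outside $Z$ with an input in $Z\cup\{z_\ell\}$. Substitution (1) makes the gates of $Z$ constant and deletes all of $Z\cup N$, which includes every $\gamma_i$.

The output is not in $Z$, because $f'$ is nonconstant. On a path from $\gamma_1$ to the output, let $\delta$ be the first gate outside $Z$. Then $\delta\in N$. Also $\delta\ne\gamma_\ell$, since $\gamma_\ell$ belongs to $Z$ whenever it is fed by $Z$. Hence $|Z\cup N|\ge\ell+1$.

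*Case 1:* $|Z\cup N|\ge\ell+2$. Substitution (1) gives (a).

*Case 2:* $Z\cup N=\{\gamma_1,\dots,\gamma_\ell,\delta\}$. We return to the circuit before (1). Exactly one wire leaves $Z$, and it runs from some gate $\gamma^*$ to $\delta$. Every gate of $Z$ is some $\gamma_i$ and reaches the output, so it reaches $\gamma^*$ within $Z$. Each has only one input other than its probe variable. Thus $Z$ is a path ending at $\gamma^*$.

Let $u$ be the non-probe input of the first gate of this path. It is not reachable from $Z$, since that would create a cycle through $\delta$. So $u$ does not depend on $z_1,\dots,z_{\ell-1}$.

Set $z_\ell=1$, and write the value of $\gamma^*$ as $\chi(z_1,\dots,z_{\ell-1};u)$. For $y\in Y$, the function $f$ is $P_{\ell-1}(\cdot,g(y))$. This is nonconstant, and the output sees these variables only through $\gamma^*$. Therefore
$$\chi(\cdot\,;u(y))\ \text{ is }\ P_{\ell-1}(\cdot,g(y))\ \text{ or its complement.}\tag{2}$$
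Now $P_{\ell-1}(\cdot,0)$ depends on $z_1$, and $P_{\ell-1}(\cdot,1)$ does not. So $u(y)$ determines $g(y)$. Since $g$ takes both values on $Y$, the node $u$ takes both values and carries $g$ on $Y$.

Set $z_2=\dots=z_{\ell-1}=0$. The probe is now 0. By (2), $\gamma^*$ is independent of $z_1$ for both values of $u$. We claim that $\gamma^*$ is constant. The part of the path after $\gamma_1$ is a unary function of $\gamma_1$. If that function is constant, we are done. Otherwise $\gamma_1$ is itself independent of $z_1$ for both values of $u$. A gate that is not redundant ignores $z_1$ for at most one value of its other input. So that input is constant, and hence so are $\gamma_1$ and $\gamma^*$.

Finally set $z_1=0$. Each of $\gamma_1,\dots,\gamma_\ell,\delta$ has a constant input and is deleted. The remaining circuit carries $g$ on $Y$, which gives (b). □

**Lemma 9:** Let $g_1,\dots,g_r$ be nonconstant functions, and let
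$$f=o\ \vee\ \bigvee_{j=1}^{r}\bigvee_{t=1}^{K}P_6(z^{jt},g_j),$$
where $o$ and all probe variables are new and distinct. If $f$ has a circuit with at most $7rK+d$ gates, where $d<K$, then some circuit with at most $d$ gates carries all of $g_1,\dots,g_r$.

**Proof:** Remove the probes one at a time by Lemma 8, starting with $\mathcal H=\emptyset$. Whenever (b) occurs, add the probed function to $\mathcal H$. The hypotheses hold at every step, because $f'$ depends on $o$ and vanishes when $o$ and all remaining probe variables are 0.

Every step deletes at least seven gates, so (a) occurs at most $d$ times. Since $d<K$, every $g_j$ enters $\mathcal H$. At the end at most $d$ gates remain, and $f'=o$. Set $o=0$. □

### 5.2. The reduction

Let $t_1,\dots,t_m$ be terms in variables $w$, with least cover size $\tau$. Take new variables $p_1,\dots,p_m$. Write each product $t_i\,p_1\cdots p_m$ with the literals of $t_i$ first. Let $\mathcal G$ be the set of distinct functions given by the initial segments, of length at least two, of these products. Put $s=|\mathcal G|$ and
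$$h=(t_1\vee\dots\vee t_m)\wedge p_1\wedge\dots\wedge p_m.$$
Apply the construction of Lemma 9 to the members of $\mathcal G$ and to $h$, with $r=s+1$ and $K=s+m$. Call the resulting function $f$.

**Proposition 1:** Over both $U_2$ and $B_2$, the minimum circuit size of $f$ is $7rK+s+\tau-1$.

**Proof:** The functions of $\mathcal G$ can be computed with one AND gate each. From a cover of size $k'$ we obtain $h$ with $k'-1$ OR gates. Each probe needs six gates, and one more to join the disjunction. This gives a circuit over $U_2$ of size $7rK+s+k'-1$.

Suppose $f$ has a circuit over $B_2$ with at most $7rK+s+\tau-2$ gates. By Lemma 9, a circuit with at most $s+\tau-2$ gates carries $h$ and all of $\mathcal G$. The members of $\mathcal G$ are distinct conjunctions of at least two literals. None is a literal and no two are complementary, so they are carried by $s$ distinct gates. Call these gates and the input variables *old*. At most $\tau-2$ gates are new.

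Trace backward from the node carrying $h$, stopping at old nodes. If $q\ge1$ new gates are visited, at least $q-1$ of their $2q$ input wires come from other visited gates. So $h$ is a function of at most $q+1\le\tau-1$ old nodes. The same bound holds when $q=0$.

For each of these nodes that has the form $t_i\,p_1\cdots p_j$ with $j\ge1$, mark the term $t_i$. Fewer than $\tau$ terms are marked. Hence some $w$ satisfies a term but no marked term. With this $w$ fixed, each of the old nodes in question is a constant or a single $p$-variable. Yet $h$ becomes $p_1\wedge\dots\wedge p_m$, which depends on $m\ge\tau$ variables. This is a contradiction. □

Given the instance of Lemma 1, we can compute $s$ and build a circuit for $f$ of size $7rK+s+k$ in polynomial time. By Proposition 1, a smaller circuit exists iff $\tau\le k$.

The reduction can also accommodate the convention that NOT gates are counted. Let $\nu$ be the number of variables $w$. Replace each $t_i$ by the terms $t_ie_1,\dots,t_ie_{\nu+1}$, where the $e_j$ are new. This multiplies $\tau$ by $\nu+1$, as one sees by making a single $e_j$ true. The sizes in Proposition 1 for positive and negative instances are now separated by at least $\nu+1$, while our circuit needs at most $\nu$ NOT gates. Theorem 2 follows.

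**Theorem 2:** Circuit minimization is $\Sigma_2^p$-complete under polynomial time many-one reductions. This holds over $U_2$, over $B_2$, and over AND, OR, NOT with all gates counted. Over $U_2$ and over $B_2$, the set of minimal circuits is $\Pi_2^p$-complete.

## 6. Extensions and open problems

A formula cannot share one copy of a function among many probes. This gives a multiplicative gap.

**Theorem 3:** For every $\varepsilon>0$, it is $\Sigma_2^p$-hard to approximate the minimum size of a formula equivalent to a given formula within a factor $3/2-\varepsilon$.

**Proof:** Fix a positive integer $d$. Take an instance of Lemma 2 in variables $w$, with $c=3d$, and put $q=dk$. Let $D(y,w)$ be a polynomial size formula stating that $y=(y_1,\dots,y_m)$ is either the zero vector or $(\varphi_1(w),\dots,\varphi_m(w))$. Let $K$ be its size, let $g=y_1\vee\dots\vee y_m$, and define
$$f=D\wedge\bigvee_{t=1}^K P_{2q}(z^t,g).$$

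If some $k$ of the $\varphi_i$ have disjunction 1, we may replace $g$ by the disjunction of the corresponding $y_i$. Then $f$ has a formula of size at most $K(2q+k+1)\le Kq(2+2/d)$.

Suppose instead that no $3q$ or fewer of them have disjunction 1. A formula that agrees with $g$ on $\{D=1\}$ must contain, for each $w$, some $y_i$ with $\varphi_i(w)=1$. It therefore has more than $3q$ leaves.

Take any formula for $f$. We make the probes 0 one at a time, deleting at least $3q$ leaves each time. Every variable of the current probe occurs in the formula. Call a pair *simple* if both its variables occur exactly once, and let $b$ be the number of simple pairs. Each other pair accounts for at least three leaves. If $b=0$, set all variables of the probe to 0.

Otherwise make the other pairs passive, deleting at least $3(q-b)$ leaves. A probe $z_1,\dots,z_{2b}$ remains, with each variable occurring once. For $i<2b$, let $T_i$ be the subformula rooted at the parent of $z_i$. Give each such $z_i$ the value that controls its parent, and set $z_{2b}=0$. The probe becomes 0, and every $T_i$ is deleted.

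If some $T_i$ contains two variables of this probe, apply Lemma 4 on the set where $D=1$ and the variables of all other probes are 0. It shows that $T_i$ has more than $3q$ leaves. Otherwise the $T_i$ are disjoint, avoid $z_{2b}$, and have at least two leaves each. Then at least $2(2b-1)+1\ge3b$ further leaves are deleted.

Thus $f$ requires size $3qK$. The ratio between the two cases is at least $3/(2+2/d)$, which tends to $3/2$. □

We do not know whether formula size is $\Sigma_2^p$-hard to approximate within every constant factor, or circuit size within some constant factor greater than 1. Theorem 1 does not settle read-$k$ recognition for $k\ge3$. Our reductions introduce polynomially many variables, so they do not apply when the input is a truth table.

## 7. Summary

Table 1 compares the earlier results with those proved here. All entries in the last column hold under many-one reductions.

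| Problem | Earlier result | This paper |
|---|---|---|
| Is the function read-once? | In $D^P$ [HK] | |
| Is the function read-twice? | NP-hard, monotone version [EMR] | $\Sigma_2^p$-complete |
| Is the formula minimal? | coNP-hard [HW] | $\Pi_2^p$-complete |
| Formula minimization | $\Sigma_2^p$-complete under Turing reductions [BU] | $\Sigma_2^p$-complete, and hard within $3/2-\varepsilon$ |
| Circuit minimization | coNP-hard | $\Sigma_2^p$-complete |
| Is the circuit minimal? | In $\Pi_2^p$ | $\Pi_2^p$-complete over $U_2$ and $B_2$ |

Table 1: Complexity of Shortening an Explicitly Given Formula or Circuit
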